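# FALSE MEMORIES IN ADAPTIVE CONTINUAL LEARNING: A CRITICAL TEMPERATURE FOR RECALL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A continual learner that recalls from memory, and then writes its beliefs back to memory, can reinforce its own mistakes. We ask whether this loop makes the LEARN algorithm remember tasks that never occurred. For recurring tasks and a small constant recall rate $\alpha$, we find a sharp transition at an explicit temperature $\eta_c$. Below it, false memories vanish almost surely, and above it they almost surely do not. For one task, $\eta_c$ is the threshold of the central condition from statistical learning theory. For several tasks it can be arbitrarily larger. For one task, or for a well-specified model, the false mass at temperature $\eta>\eta_c$ scales with exact exponent $\eta_c/(\eta-\eta_c)$ in $\alpha$. Ordinary Bayesian updating in a correct model lies exactly at the critical point. There, in a finite model, one task never creates false memories, but two tasks can. Finally, a slowly decreasing recall rate gives almost surely consistent knowledge at every temperature, and tolerates more task switches than the existing guarantee.

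## 1 INTRODUCTION

Research on continual learning (CL) mostly concerns what a learner loses. Adaptive CL [Anonymous] also concerns what it accumulates. Tasks recur without announcement, and the learner's knowledge should approach the true collection of tasks. The LEARN algorithm for this setting keeps two distributions over parameters. A fast learner makes tempered Bayesian updates and *recalls* a fraction $\alpha$ of its mass from a slow learner. The slow learner is *refined* by averaging the fast learner's past beliefs.

These steps form a feedback loop. By chance, a stretch of data will sometimes resemble a task that does not exist. The fast learner briefly believes in that task, and the slow learner records the belief. The record is then recalled, which makes the next such stretch more convincing. The existing consistency theorem does not address this effect, because it tunes the recall rate and the temperature to the horizon. The accompanying experiments, however, keep the recall rate constant.

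In this paper we determine when the loop sustains itself. The answer compares two quantities for each imaginary data distribution $Q$: how hard it is for a real task to imitate $Q$, and how badly the best real task's parameter performs on $Q$. The infimum of their ratio is a critical temperature.

### 1.1 Main contributions

- **A sharp threshold.** We identify the critical temperature for any finite number of recurring tasks, any compact parameter space and any bounded Lipschitz loss (Proposition 3.2). We also bound the amount of false memory, with matching exponents for one task and for well-specified models (Proposition 3.3).

- **The critical point.** For one task and a finite model, the central condition is necessary and sufficient for consistency at every recall rate in $(0,1)$ (Proposition 3.4). With two or more tasks, even exact Bayesian updates in a correct model can produce false memories (Proposition 3.5).

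- **A remedy.** The schedule $\alpha_t=1/\log(t+2)$ gives almost sure consistency at every temperature with $o(T/\log\log T)$ switches (Proposition 3.1). The previous guarantee holds in expectation, allows $o(T/\log T)$ switches, and needs the horizon and the number of switches for tuning.

### 1.2 Related work

**Mixing past posteriors.** LEARN is essentially the uniform mixing scheme of Bousquet and Warmuth [2002] on a continuous parameter space. Later work improves or extends the regret bounds [Koolen et al., 2012, Zheng et al., 2019, Robinson and Herbster, 2021] and studies computational limits [Assos et al., 2026]. At a constant recall rate, the bounds for mixing schemes contain a term of order $\alpha T$, so they cannot distinguish a small false mass from none. To our knowledge, the only earlier theorem on the limit of the slow learner with $0<\alpha<1$ is Proposition 3.2 of Anonymous. That result permits unbounded losses and non-unique minimizers, which we exclude.

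**Safe learning rates.** The central condition [Li, 1999, van Erven et al., 2015] underlies fast rates and the safe Bayesian method [Grünwald, 2012, Grünwald and van Ommen, 2017]. In our compact setting, a posterior *without* recall is consistent for one task at every temperature, by the classical argument of Berk [1966]. The failure studied here is therefore caused by recall.

**Predictive recursion.** At $\alpha=1$ the slow learner becomes, up to a one-step delay, the recursion of Newton [2002]. Under regularity conditions, that recursion finds the best mixture of the models [Tokdar et al., 2009, Martin and Tokdar, 2009]; see also Guha and Roy [2020] and Bervoets et al. [2025]. The central condition says that no mixture beats the best single model, so this work anticipates our one-task threshold at $\alpha=1$. For $\alpha<1$, evidence accumulates across rounds, and the update no longer fits a mixture to individual observations.

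We borrow two further ideas. Proving persistence from the growth rate of a rare type is standard in ecology [Schreiber et al., 2011]. Power laws generated by rare products of random factors go back to Kesten [1973].

## 2 PROBLEM FORMULATION

The learner observes independent data $z_t=(x_t,y_t)\sim\mathcal D_{j_t}$, where $j_1,j_2,\ldots\in[m]$ is an unknown deterministic task sequence. Let $k_T$ be the number of constant-task segments up to time $T$. For a loss $\ell$ and a distribution $Q$, write $L_Q(\theta)\triangleq\mathbb E_{z\sim Q}\,\ell(\theta,z)$. We abbreviate $L_j\triangleq L_{\mathcal D_j}$ and $\mathbb E_j\triangleq\mathbb E_{\mathcal D_j}$. We assume throughout that:

1. The parameter space $\Theta$ is a compact metric space, and the prior $g_0$ has full support.
2. The loss takes values in $[0,\bar\ell]$ and is uniformly Lipschitz in $\theta$. We scale the metric so that the Lipschitz constant is at most 1.
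3. Each $L_j$ has a unique minimizer $\theta_j$, called a **mode**, and the modes are distinct.
4. Task $j$ has limiting frequency $q_j>0$, and $k_T=o(T/\log\log T)$.

The model is **well specified** if $\ell(\theta,z)=-\log p_\theta(z)$ for probability densities $p_\theta$, and $\mathcal D_j$ has density $p_{\theta_j}$.

Knowledge at time $T$ is a probability measure $g_T$ on $\Theta$. Let $B_j^\varepsilon$ be the open $\varepsilon$-ball around $\theta_j$, and let
$$F_\varepsilon\triangleq\Theta\setminus\textstyle\bigcup_jB_j^\varepsilon .$$
We call $g_T(F_\varepsilon)$ the **false mass**. When $\Theta$ is finite, $F$ denotes the set of all non-modes.

**Question 2.1** (False Memory). With a constant recall rate, when does the false mass vanish?

**Question 2.2** (Size and Remedy). If it does not vanish, how large is it, and how can it be removed?

## 3 FALSE MEMORIES OF THE LEARN ALGORITHM

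Section 3.1 states the algorithm, Section 3.2 establishes the transition, and Section 3.3 examines the critical point. All proofs are in the Appendix.

### 3.1 Algorithm description

We study Algorithm 1 of Anonymous with its prescribed refinement rate $1/t$. As in that paper, we call the learning rate $\eta>0$ the temperature. Starting from $f_0=g_0$, round $t$ performs three updates:

- **Exploration:** $\tilde f_t(d\theta)\propto e^{-\eta\ell(\theta,z_t)}f_{t-1}(d\theta)$.
- **Recall:** $f_t=(1-\alpha_t)\tilde f_t+\alpha_tg_{t-1}$.
- **Refinement:** $g_t=\frac1t\sum_{s=1}^t\tilde f_s$.

Unless stated otherwise, $\alpha_t\equiv\alpha\in(0,1)$. "For all small $\alpha$" means for each $\alpha$ below a deterministic positive bound, which may depend on everything fixed before it.

### 3.2 Theoretical analysis and insights into false memory

We begin by showing that the real tasks are always learned.

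**Proposition 3.1** (Consistency). *Fix any $\eta>0$.*

1. *For every $\varepsilon,\zeta>0$ and all small $\alpha$, almost surely*
$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}\tilde f_t(\Theta\setminus B_{j_t}^\varepsilon)\le\zeta,\qquad\text{and hence}\qquad\liminf_{T\to\infty}g_T(B_j^\varepsilon)\ge q_j-\zeta .$$
2. *If $\alpha_t=1/\log(t+2)$, then almost surely $g_T\to\sum_jq_j\delta_{\theta_j}$ weakly.*

Part 1 leaves room for a small false mass. To decide whether there is one, define
$$\Delta(Q)\triangleq\min_{i\in[m]}L_Q(\theta_i)-\min_{\theta\in\Theta}L_Q(\theta),\qquad
\eta_c\triangleq\inf_{Q:\,\Delta(Q)>0}\frac{\min_j\mathrm{KL}(Q\|\mathcal D_j)}{\Delta(Q)}\in[0,\infty].$$

**Proposition 3.2** (Critical temperature).

1. *If $\eta<\eta_c$, then for every $\varepsilon>0$ and all small $\alpha$, almost surely $g_T(F_\varepsilon)\to0$.*
2. *If $\eta>\eta_c$ and $a>\eta_c/(\eta-\eta_c)$, there are $\varepsilon,C>0$ such that, for all small $\alpha$, almost surely*
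$$\liminf_{n\to\infty}\frac1n\,\#\{i\le n:\ g_{2^i}(F_\varepsilon)\ge\alpha^a\}\ \ge\ 1-\frac{C}{\log(1/\alpha)} .$$
3. *If $\Theta$ is finite, then for all but finitely many $\eta>\eta_c$ and all small $\alpha$, almost surely $\liminf_Tg_T(F)>0$.*

**Why a smaller constant recall rate does not help.** Roughly speaking, $N$ observations from task $j$ imitate $Q$ with probability $e^{-N\mathrm{KL}(Q\|\mathcal D_j)}$. When they do, the recalled mass on the best parameter for $Q$ is amplified by $e^{N\eta\Delta(Q)}$. Above $\eta_c$, the product of these factors grows with $N$ for some $Q$ and $j$, so it eventually outweighs any fixed factor $\alpha$.

**A central condition for several tasks.** Lemma A.2 shows that $\eta\le\eta_c$ if and only if, for every $j$ and $\theta$, there is a probability vector $w$ on $[m]$ with
$$\mathbb E_j\exp\Big\{\eta\Big(\sum_iw_i\,\ell(\theta_i,z)-\ell(\theta,z)\Big)\Big\}\le1.\tag{1}$$
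The usual central condition for task $j$ requires $w$ to be the point mass at $j$. Let $\eta_*$ be the supremum of the temperatures at which every task satisfies that stronger condition. Then $\eta_*\le\eta_c$, with equality when $m=1$. Section 4 shows that $\eta_c/\eta_*$ can be arbitrarily large.

In a well-specified model containing a non-mode $\theta$, we have $\eta_*=\eta_c=1$. Indeed, likelihood ratios have mean 1, which gives $\eta_*\ge1$. The choice $Q=p_\theta$ has $\Delta(Q)=\min_j\mathrm{KL}(Q\|\mathcal D_j)>0$, which gives $\eta_c\le1$.

**Proposition 3.3** (Size). *Let $\eta>\eta_*$ and $0<a<\eta_*/(\eta-\eta_*)$. For every $\varepsilon>0$ and all small $\alpha$, almost surely $\limsup_Tg_T(F_\varepsilon)\le\alpha^a$.*

**An exact exponent.** When $\eta_*=\eta_c$, this exponent matches the one in Proposition 3.2. For example, with finite $\Theta$ and $\eta>\eta_c=\eta_*$,
$$\limsup_{T\to\infty}g_T(F)=\alpha^{\eta_c/(\eta-\eta_c)+o(1)}\qquad(\alpha\to0).$$
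Beyond $2\eta_c$, the false mass is thus polynomially larger than the recall rate that causes it.

### 3.3 Behavior at the critical temperature

The case $\eta=\eta_c$ includes ordinary Bayesian updating. For one task it is safe, and the recall rate need not be small.

**Proposition 3.4** (One task). *Let $m=1$, let $\Theta$ be finite, and fix any $\alpha\in(0,1)$. The event $\{g_T(F)\to0\}$ has probability one if $\eta\le\eta_c$, and probability zero otherwise.*

With several tasks, the critical point can be unsafe. In a well-specified model, call a non-mode $\theta'$ a **caricature** of task $i$ if
$$\mathbb E_{z\sim p_{\theta'}}\big[p_{\theta_j}(z)/p_{\theta_i}(z)\big]<1\qquad\text{for all }j\ne i.$$
The expectation equals 1 at $\theta'=\theta_i$. In this sense, data from a caricature favor task $i$ over its rivals more strongly than the task's own data do.

**Proposition 3.5** (Exact Bayes). *Let the model be finite and well specified, with $m\ge2$ and $\eta=1$. Suppose every task has a caricature. Then for all small $\alpha$, almost surely $\limsup_Tg_T(F)>0$.*

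## 4 WORKED EXAMPLES

**A second task can create false memories.** Let the model consist of four coins with biases $0.2,0.4,0.6,0.8$, and use Bayes' rule. If the data come from a single coin, Proposition 3.4 shows that the slow learner identifies it at every recall rate.

Now let coins $0.4$ and $0.6$ alternate in long segments, as in Section 2. Coin $0.8$ is a caricature of coin $0.6$, because
$$0.8\cdot\tfrac{0.4}{0.6}+0.2\cdot\tfrac{0.6}{0.4}=\tfrac56<1,$$
and by symmetry coin $0.2$ is a caricature of coin $0.4$. For all small $\alpha$, the mass on the two coins that were never tossed almost surely fails to vanish.

**A second task can remove false memories.** Let $\Theta=[-r,r]$ with $r<1/2$, let $z\in\{-1,1\}$, and use the loss $(z-\theta)^2$. Consider two tasks with means $\pm1/2$, whose modes are $\pm r$. For either task alone, the left side of (1) at $\theta=0$ is
$$e^{\eta r^2}\big(\tfrac34e^{-2\eta r}+\tfrac14e^{2\eta r}\big).$$
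This exceeds 1 once $\eta\ge(\log3)/(2r)$, so each task alone has $\eta_c\le(\log3)/(2r)$.

With both tasks present, a distribution $Q$ of mean $u$ has $\Delta(Q)=(r-|u|)_+^2$. Pinsker's inequality gives $\min_j\mathrm{KL}(Q\|\mathcal D_j)\ge(1/2-|u|)^2/2$, so $\eta_c\ge1/(8r^2)$. Strongly misleading stretches are now attributed to the other real task, and the threshold rises by a factor of order at least $1/r$.

## 5 CONCLUSION

Recall and refinement can together sustain knowledge of tasks that do not exist. We located the temperature at which this begins, measured the effect, and showed that a slowly decreasing recall rate removes it. Three points remain open: the exact exponent when $\eta_*<\eta_c$, the critical case on a continuum, and a lower bound on a continuum at all large times rather than at most time scales. Our results concern the exact algorithm and do not cover its Gaussian-mixture approximation.

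## REFERENCES

Anonymous. Adaptive continual learning: Rapid adaptation and knowledge refinement. Manuscript under double-blind review.

A. Assos, A. Brahmbhatt, and E. Hazan. Tracking a small set of experts in online convex optimization. *arXiv:2610.20416*, 2026.

R. H. Berk. Limiting behavior of posterior distributions when the model is incorrect. *Annals of Mathematical Statistics*, 37:51–58, 1966.

S. Bervoets, M. Faure, and L. Renou. Non-Bayesian learning in misspecified models. *arXiv:2503.18024*, 2025.

O. Bousquet and M. K. Warmuth. Tracking a small set of experts by mixing past posteriors. *JMLR*, 3:363–396, 2002.

T. van Erven, P. D. Grünwald, N. A. Mehta, M. D. Reid, and R. C. Williamson. Fast rates in statistical and online learning. *JMLR*, 16:1793–1861, 2015.

P. Grünwald. The safe Bayesian. In *Algorithmic Learning Theory*, 2012.

P. Grünwald and T. van Ommen. Inconsistency of Bayesian inference for misspecified linear models, and a proposal for repairing it. *Bayesian Analysis*, 12:1069–1103, 2017.

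N. Guha and A. Roy. Stochastic approximation algorithm for estimating mixing distribution for dependent observations. *arXiv:2006.14734*, 2020.

H. Kesten. Random difference equations and renewal theory for products of random matrices. *Acta Mathematica*, 131:207–248, 1973.

W. M. Koolen, D. Adamskiy, and M. K. Warmuth. Putting Bayes to sleep. In *NeurIPS*, 2012.

J. Q. Li. *Estimation of mixture models*. PhD thesis, Yale University, 1999.

R. Martin and S. T. Tokdar. Asymptotic properties of predictive recursion: robustness and rate of convergence. *Electronic Journal of Statistics*, 3:1455–1472, 2009.

M. A. Newton. On a nonparametric recursive estimator of the mixing distribution. *Sankhyā A*, 64:306–322, 2002.

J. Robinson and M. Herbster. Improved regret bounds for tracking experts with memory. In *NeurIPS*, 2021.

S. J. Schreiber, M. Benaïm, and K. A. S. Atchadé. Persistence in fluctuating environments. *Journal of Mathematical Biology*, 62:655–683, 2011.

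S. T. Tokdar, R. Martin, and J. K. Ghosh. Consistency of a recursive estimate of mixing distributions. *Annals of Statistics*, 37:2502–2522, 2009.

K. Zheng, H. Luo, I. Diakonikolas, and L. Wang. Equipping experts/bandits with long-term memory. In *NeurIPS*, 2019.

## A THEORETICAL ANALYSIS

### A.1 Notation and useful lemmas

Let $X_t(\theta)\triangleq e^{-\eta\ell(\theta,z_t)}$, $Z_t\triangleq\int X_t\,df_{t-1}$ and $K\triangleq e^{\eta\bar\ell}$, so that $X_t,Z_t\in[1/K,1]$. Write $X_{s,t}$ and $Z_{s,t}$ for their products over the rounds in $(s,t]$. The measures $G_t\triangleq tg_t$ increase with $t$. Let $\mathcal F_t\triangleq\sigma(z_1,\ldots,z_t)$ and $\underline q\triangleq\min_jq_j/2$.

For $s<t$, unrolling the updates gives
$$\tilde f_t=(1-\alpha)^{t-s-1}\frac{X_{s,t}}{Z_{s,t}}f_s+\sum_{r=s+1}^{t-1}\alpha(1-\alpha)^{t-r-1}\frac{X_{r,t}}{Z_{r,t}}g_{r-1}.\tag{2}$$
Since $X_{r,t}\le1$ and $Z_{s,r}\le1$, every Borel set $S$ satisfies
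$$Z_{s,t}\,\tilde f_t(S)\le\int_SX_{s,t}\,df_s+(t-s)\alpha.\tag{3}$$
For nonincreasing $\alpha_t$, the powers in (2) become products, and (3) holds with $\alpha_s$ in place of $\alpha$.

**Lemma A.1** (Averaging). *Fix $N$. The set $S_j^N\triangleq\{s:j_{s+1}=\cdots=j_{s+N}=j\}$ has density $q_j$. If the variables $\xi_s$ are uniformly bounded and $\mathcal F_{s+N}$-measurable, then almost surely $\sum_{s\le T}(\xi_s-\mathbb E[\xi_s\mid\mathcal F_s])=o(T)$.*

*Proof.* Each switch affects at most $N$ windows, and $k_T=o(T)$. For the second claim, apply the martingale strong law to each residue class modulo $N$. □

Let $\psi_j(\theta,w)$ be the logarithm of the left side of (1), and put $\Psi_j(\theta)\triangleq\min_w\psi_j(\theta,w)$. Both are $\eta$-Lipschitz in $\theta$.

**Lemma A.2** (Duality). *We have*
$$\Psi_j(\theta)=\max_Q\Big\{\eta\big[\min_iL_Q(\theta_i)-L_Q(\theta)\big]-\mathrm{KL}(Q\|\mathcal D_j)\Big\}.\tag{4}$$
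*Hence $\eta\le\eta_c$ if and only if $\Psi_j(\theta)\le0$ for all $j,\theta$. If $\eta<\eta_c$, then $\Psi_j(\theta)<0$ for all $\theta\ne\theta_j$.*

*Proof.* The Gibbs variational principle states that
$$\psi_j(\theta,w)\ge\eta\Big[\sum_iw_iL_Q(\theta_i)-L_Q(\theta)\Big]-\mathrm{KL}(Q\|\mathcal D_j),$$
with equality when $dQ/d\mathcal D_j$ is proportional to the integrand in (1). This gives "$\ge$" in (4). Now take a minimizing $w$ and its equality case $Q$. Since $\partial\psi_j/\partial w_i=\eta L_Q(\theta_i)$, first-order optimality gives $\sum_iw_iL_Q(\theta_i)=\min_iL_Q(\theta_i)$. This proves (4) and the equivalence.

For the last claim, pick $\eta'\in(\eta,\eta_c)$ and a maximizer $Q$. If $Q=\mathcal D_j$, the value is $\eta[L_j(\theta_j)-L_j(\theta)]<0$. Otherwise it is at most $(\eta/\eta'-1)\mathrm{KL}(Q\|\mathcal D_j)<0$. □

### A.2 Proof of Proposition 3.1

We treat both schedules together, with $\alpha_\infty\triangleq\lim_t\alpha_t$. The usual analysis of uniform mixing charges $\log T$ for each recall. The next lemma lowers this charge by observing that an expensive recall multiplies the stored mass.

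**Lemma A.3.** *For every data sequence,*
$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}\log\frac{X_t(\theta_{j_t})}{Z_t}\le\log\frac1{1-\alpha_\infty}.$$

*Proof.* Fix $\delta>0$ and split $(2,T]$ into its $k\le k_T$ maximal constant-task segments. For a segment $(s,t]$ of task $j$, put $B=B_j^\delta$ and
$$R=\sum_{r=s+1}^t\Big[\log\frac{X_r(\theta_j)}{Z_r}-\eta\delta+\log(1-\alpha_r)\Big].$$
Let $t'$ be the end of the previous segment of task $j$, or $t'=1$ if there is none. Then $t'\le s-1$, and the first term of (2) gives
$$\tilde f_t(B)\ge e^Rf_s(B)\ge\alpha_Te^RG_{t'}(B)/T.$$
Therefore $\log[G_t(B)/G_{t'}(B)]\ge v\triangleq\log(1+\alpha_Te^R/T)$.

We have $G_1(B)\ge g_0(B)/K$ and $G_T(B)\le T$. Telescoping separately for each task shows that the values $v$ sum to at most $H\triangleq\sum_j\log(KT/g_0(B_j^\delta))=O(\log T)$.

The inequality $e^v-1\le ve^v$ gives $R\le\log(T/\alpha_T)+v+\log v$. By concavity of the logarithm,
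$$\sum R\le H+k\log\frac{TH}{k\alpha_T}=o(T),$$
where we used $k=o(T/\log\log T)$ and $1/\alpha_T=O(\log T)$. Divide by $T$ and then let $\delta\to0$. □

*Proof of Proposition 3.1.* By compactness, there is $\gamma>0$ with $L_j\ge L_j(\theta_j)+\gamma$ outside $B_j^\varepsilon$ for all $j$. Fix $M$. For $s\in S_j^M$, let
$$e_s=\sup_\theta\Big|\frac1M\sum_{r=s+1}^{s+M}\ell(\theta,z_r)-L_j(\theta)\Big|,\qquad
u_s=\frac{\log(2/Z_{s,s+M})}{\eta M}-L_j(\theta_j)+e_s.$$
By the uniform law of large numbers, $\mathbb Ee_s\le\bar e_M$ for a sequence $\bar e_M\to0$.

Suppose $M\alpha_s\le K^{-M}$. Then (3) gives $Z_{s,s+M}\tilde f_{s+M}(S)\le2\sup_SX_{s,s+M}$ for nonempty $S$. Taking $S=\Theta$ shows that $u_s\ge0$. Taking $S=\Theta\setminus B_j^\varepsilon$ shows that
$$\tilde f_{s+M}(\Theta\setminus B_j^\varepsilon)\le\min\{1,e^{\eta M(u_s-\gamma)}\}\le\frac{2u_s}\gamma+e^{-\eta M\gamma/2}.$$
Average over $s$, using Lemma A.3, and Lemma A.1 for $e_s$ and $\ell(\theta_{j_t},z_t)$. The limit superior in part 1 is then almost surely at most
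$$\frac2\gamma\Big[\frac1\eta\log\frac1{1-\alpha_\infty}+\frac{\log2}{\eta M}+\bar e_M\Big]+e^{-\eta M\gamma/2}.$$
For part 1, choose $M$ large and then $\alpha$ small. For part 2, every $M$ is admissible once $s$ is large, so the limit superior is zero. Thus $\liminf_Tg_T(B_j^\varepsilon)\ge q_j$ for all $j$ and all rational $\varepsilon>0$, which implies weak convergence. □

### A.3 Proof of Proposition 3.2

We prove an extinction lemma and a growth lemma.

**Lemma A.4** (Extinction). *Let $S$ be a compact set on which $\Psi_j<0$ for every $j$. For all small $\alpha$, almost surely $g_T(S)\to0$.*

*Proof.* Choose $b>0$ with $\Psi_j\le-3b$ on $S$ for all $j$, and put $\delta=b/\eta$. By Proposition 3.1, for small $\alpha$ we eventually have $g_t(B_i^\delta)\ge\underline q$ for every $i$. For large $r$ and $n=t-r\ge1$, the $r$-th term of (2) then gives
$$1\ge\tilde f_t(B_i^\delta)\ge\alpha(1-\alpha)^{n-1}\underline q\,e^{-bn}X_{r,t}(\theta_i)/Z_{r,t}.$$
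Consequently,
$$\alpha(1-\alpha)^{n-1}\frac{\sup_SX_{r,t}}{Z_{r,t}}\le W_{r,t}\triangleq\frac{e^{bn}\sup_SX_{r,t}}{\underline q\max_iX_{r,t}(\theta_i)}.$$
The left side is also at most $\alpha K^n$.

Suppose $(r,t]$ lies within task $j$. Cover $S$ by finitely many $\delta$-balls with centers in $S$. For each center $\theta$, bound $\max_iX_{r,t}(\theta_i)$ below by $\prod_iX_{r,t}(\theta_i)^{w_i}$, where $w$ attains $\Psi_j(\theta)$. Independence gives
$$\mathbb EW_{r,t}\le Ce^{2bn}e^{-3bn}=Ce^{-bn},$$
with $C$ independent of $\alpha$ and $n$.

For fixed $N$ and large $t$, (2) with $s=t-N$ yields
$$\tilde f_t(S)\le\frac{W_{t-N,t}}\alpha+\sum_{n<N}\min\{W_{t-n,t},\alpha K^n\}\,g_{t-n-1}(S).$$
Let $x=\limsup_Tg_T(S)$. Bound $g_{t-n-1}(S)$ by $x+o(1)$ and average over $t$ using Lemma A.1. This gives
$$x\le\frac{Ce^{-bN}}\alpha+x\sum_{n\ge1}\min\{Ce^{-bn},\alpha K^n\}.$$
By dominated convergence, the series is less than 1 for small $\alpha$. Letting $N\to\infty$ gives $x=0$. □

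**Lemma A.5** (Growth). *Suppose $a>0$, $j$, $Q$ and $\theta^\circ$ satisfy*
$$\mathrm{KL}(Q\|\mathcal D_j)<\frac a{1+a}\Gamma_0,\qquad\text{where }\ \Gamma_0\triangleq\eta\big[\min_iL_Q(\theta_i)-L_Q(\theta^\circ)\big].$$
*Let $\varepsilon>0$ be small enough, and let $A$ be the open $\varepsilon$-ball around $\theta^\circ$. There is $\sigma>0$ such that, for all small $\alpha$, almost surely for all large $T$,*
$$g_{2T}(F_\varepsilon)<\alpha^a\quad\Longrightarrow\quad g_{2T}(A)\ge\alpha^{-\sigma}g_T(A).$$

*Proof.* Choose $J>\mathrm{KL}(Q\|\mathcal D_j)$ and $\Gamma\in(0,\Gamma_0)$ with $J/\Gamma<a/(1+a)$. We can then choose $\tau$ with $1/(\Gamma-J)<\tau<a/J$. Put $2\sigma=\tau(\Gamma-J)-1>0$.

*Step 1: the gain on one block.* Define
$$V_r=\log\frac{X_{r,r+M}(\theta^\circ)}{\max_iX_{r,r+M}(\theta_i)}-2\eta\varepsilon M-\log4.$$
For i.i.d. data from $Q$, the law of large numbers gives $\mathbb EV_r/M\to\Gamma_0-2\eta\varepsilon$ as $M\to\infty$. Given $\varepsilon<(\Gamma_0-\Gamma)/(2\eta)$, fix $M$ so that $\mathbb EV_r>M\Gamma$ under $Q$.

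Assume $M\alpha\le K^{-M}/2$, and call $r$ *clean* if $f_r(F_\varepsilon)\le K^{-M}/2$. At a clean time, (3) with $S=\Theta$ gives
$$Z_{r,r+M}\le2e^{\eta\varepsilon M}\max_iX_{r,r+M}(\theta_i).$$
Since $(1-\alpha)^M\ge1/2$, it follows that
$$(1-\alpha)^M\inf_AX_{r,r+M}\big/Z_{r,r+M}\ge e^{V_r}.\tag{5}$$

*Step 2: misleading episodes.* Let $N$ be the least multiple of $M$ above $\tau\log(1/\alpha)$. Say that $s\in S_j^N$ starts an *episode* if
$$V_s+V_{s+M}+\cdots+V_{s+N-M}\ge N\Gamma.$$
Let $p$ be the probability of this event under task $j$. Its probability $p'$ under $Q$ tends to 1 as $\alpha\to0$. The data-processing inequality gives $N\,\mathrm{KL}(Q\|\mathcal D_j)\ge p'\log(1/p)-\log2$, so $p\ge e^{-NJ}$ for small $\alpha$. Our choice of $\tau$ therefore ensures
$$N\alpha^a=o(p)\quad(\alpha\to0),\qquad\alpha pe^{N\Gamma}\ge\alpha^{-2\sigma}.\tag{6}$$
By Lemma A.1, almost surely for all large $T$, at least $q_jpT/2$ episodes start in $(T,2T-N]$.

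*Step 3: many episodes are clean.* Suppose $g_{2T}(F_\varepsilon)<\alpha^a$. Then $\sum_{r\le2T}\tilde f_r(F_\varepsilon)\le2T\alpha^a$, and $g_r(F_\varepsilon)\le2\alpha^a$ for $T\le r\le2T$. Hence $\sum_{T<r\le2T}f_r(F_\varepsilon)\le2T\alpha^a$, and at most $4K^MT\alpha^a$ of these times are not clean.

Each such time lies in $[s,s+N)$ for at most $N$ values of $s$. By (6), for small $\alpha$ at least $q_jpT/4$ episodes contain only clean times. For each of them, (2) and (5) give
$$\tilde f_{s+N}(A)\ge\alpha e^{N\Gamma}g_{s-1}(A)\ge\tfrac12\alpha e^{N\Gamma}g_T(A).$$
The end times $s+N$ are distinct and at most $2T$. Summing over them, we obtain for small $\alpha$
$$g_{2T}(A)\ge\frac{q_j}{16}\,\alpha pe^{N\Gamma}g_T(A)\ge\alpha^{-\sigma}g_T(A).\qquad\square$$

*Proof of Proposition 3.2.* Part 1 follows from Lemmas A.2 and A.4 with $S=F_\varepsilon$.

For part 2, the hypothesis says that $\eta_c<\eta a/(1+a)$. Lemma A.5 therefore applies to some $Q$ and $j$, with $\theta^\circ$ a minimizer of $L_Q$. We always have $0<g_T(A)\le1$ and $g_{2T}(A)\ge g_T(A)/2$. If $b_n$ counts the indices $i\le n$ with $g_{2^i}(F_\varepsilon)<\alpha^a$, then multiplying the growth factors gives
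$$b_n\,\sigma\log(1/\alpha)\le n\log2+O(1).$$
This is the claim with $C=(\log2)/\sigma$.

For part 3, fix $j$ and $\theta\in F$. As a function of $\eta$, $\Psi_j(\theta)$ is convex by (4). It is negative for small $\eta>0$, as the point mass $w$ at $j$ shows. It thus has at most one positive zero. Exclude these finitely many temperatures.

The set $F$ now splits into $F^+$, where some $\Psi_j$ is positive, and $F^-$, where all are negative. By Lemma A.2, $F^+$ is nonempty, since every mode has $\Psi_j\le0$. Lemma A.4 gives $g_T(F^-)\to0$. By (4), Lemma A.5 applies to every point of $F^+$, with a common large $a$ and with $A$ a singleton. Hence, for small $\alpha$ and large $T$,
$$g_{2T}(F^+)\ge\min\{\alpha^a/2,\ 2g_T(F^+)\}.$$
Thus $g_{2^i}(F^+)\ge\alpha^a/2$ for all large $i$. At most a factor 2 is lost between consecutive powers of 2. □

### A.4 Proof of Proposition 3.3

*Proof.* Choose $\kappa\in(0,1)$ with $\kappa\eta<\eta_*$ and $\kappa/(1-\kappa)>a$. For $\theta\ne\theta_j$, consider the function
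$$u\mapsto\log\mathbb E_je^{u(\ell(\theta_j,z)-\ell(\theta,z))}.$$
It is convex, has negative slope at 0, and is nonpositive on $[0,\eta_*]$. It is therefore negative at $\kappa\eta$.

By the covering argument of Lemma A.4, each $\rho>0$ has constants $b_\rho,C_\rho>0$ with the following property. Whenever $(r,t]$ lies within task $j$ and has length $n$,
$$Y^\rho_{r,t}\triangleq e^{b_\rho n}\sup_{\theta\notin B_j^\rho}\frac{X_{r,t}(\theta)}{X_{r,t}(\theta_j)}\quad\text{satisfies}\quad\mathbb E(Y^\rho_{r,t})^\kappa\le C_\rho e^{-b_\rho n}.\tag{7}$$
An empty supremum is zero. Put $\delta=b_\varepsilon/\eta$ and $\delta'=\min\{\delta,b_\delta/\eta\}$. For small $\alpha\le1/2$, Proposition 3.1 gives $g_t(B_j^{\delta'})\ge\underline q$ eventually, for all $j$. Fix $N$, and consider large $t$ such that $(t-2N,t]$ lies within task $j$.

*Step 1: the fast learner keeps mass near the current mode.* Let $t-N\le r<t$. For each $n\le N$, one term of (2), restricted to $B_j^{\delta'}$, gives
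$$\tilde f_r(B_j^\delta)\ge\alpha(1-\alpha)^{n-1}\underline q\,e^{-b_\delta n}X_{r-n,r}(\theta_j)/Z_{r-n,r}.$$
Expand $\tilde f_r(\Theta\setminus B_j^\delta)$ by (2) from time $r-N$, and divide each term by the corresponding lower bound. We get
$$\frac1{\tilde f_r(B_j^\delta)}\le U_r\triangleq1+\frac1{\underline q}\Big(\sum_{n<N}Y^\delta_{r-n,r}+\frac{Y^\delta_{r-N,r}}\alpha\Big).$$
By (7) and subadditivity of $u\mapsto u^\kappa$, we have $\mathbb EU_r^\kappa\le C$ whenever $e^{-b_\delta N}\le\alpha$. Here and below, $C$ denotes constants independent of $\alpha$ and $N$.

*Step 2: a self-bounding inequality.* With $n=t-r$, the first term of (2) and $f_r\ge\tilde f_r/2$ give
$$1\ge\tilde f_t(B_j^\delta)\ge(1-\alpha)^{n-1}\frac{e^{-b_\varepsilon n}X_{r,t}(\theta_j)}{2U_rZ_{r,t}}.$$
So $(1-\alpha)^{n-1}X_{r,t}/Z_{r,t}\le2U_rY^\varepsilon_{r,t}$ on $F_\varepsilon$. Substitute this into (2) and use $u\le u^\kappa$ on $[0,1]$:
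$$\tilde f_t(F_\varepsilon)\le(2U_{t-N}Y^\varepsilon_{t-N,t})^\kappa+\sum_{n<N}\big(2\alpha\,g_{t-n-1}(F_\varepsilon)\,U_{t-n}Y^\varepsilon_{t-n,t}\big)^\kappa.$$
The variables $U_r$ and $Y_{r,t}^\varepsilon$ depend on disjoint sets of observations, so they are independent. Let $x=\limsup_Tg_T(F_\varepsilon)$. Averaging over $t$ with Lemma A.1 and (7) gives
$$x\le Ce^{-b_\varepsilon N}+C(\alpha x)^\kappa.$$
Letting $N\to\infty$, we conclude that $x\le C\alpha^{\kappa/(1-\kappa)}\le\alpha^a$ for small $\alpha$. □

### A.5 Proof of Proposition 3.4

From here on, $\Theta$ is finite. For fixed $N$, define the *return*
$$\lambda_s(\theta)\triangleq\sum_{n=1}^N\alpha(1-\alpha)^{n-1}\frac{X_{s,s+n}(\theta)}{Z_{s,s+n}}\le K^N.$$
This is the mass written back within $N$ rounds as a result of recall at time $s$, per unit of stored mass at $\theta$. Average returns cannot stay above 1.

**Lemma A.6.** *For every probability vector $\pi$ on $\Theta$,*
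$$\liminf_{T\to\infty}\frac1T\sum_{s\le T}\sum_\theta\pi(\theta)\lambda_s(\theta)\le1.$$

*Proof.* Fix $\theta$ and $h>0$, and let $T_i=\lceil(1+h)^i\rceil$. Summing (2) over $t\in(T_i,T_{i+1}]$ gives
$$G_{T_{i+1}}(\theta)\ge(1+u_i)G_{T_i}(\theta),\qquad u_i\triangleq\frac1{T_{i+1}}\sum_{T_i<s\le T_{i+1}-N}\lambda_s(\theta).$$
For large $i$ we have $u_i\le hK^N$. Since $\log(1+u)\ge u/(1+u)$,
$$\log(1+u_i)\ge\frac1{(1+h)(1+hK^N)}\sum_{T_i<s\le T_{i+1}}\frac{\lambda_s(\theta)}s-o(1).$$
Sum over $i$, use $G_T(\theta)\le T$, and let $h\to0$. This yields
$$\limsup_{T\to\infty}\frac1{\log T}\sum_{s\le T}\frac{\lambda_s(\theta)}s\le1.$$
The same bound holds after averaging over $\pi$. By summation by parts, the limit inferior of the ordinary time average is at most that of the logarithmic average. □

*Proof of Proposition 3.4.* First let $\eta>\eta_c$. By (1), some $\theta$ has $\mu\triangleq\mathbb E[X_t(\theta)/X_t(\theta_1)]>1$. On the event $g_T(F)\to0$, the time averages of $f_s(F)$ and of $|Z_s-X_s(\theta_1)|$ vanish. By Lemma A.1, the time average of $\lambda_s(\theta)$ then tends almost surely to $\sum_{n\le N}\alpha(1-\alpha)^{n-1}\mu^n$. This exceeds 1 for large $N$, so the event is null by Lemma A.6.

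Now let $\eta\le\eta_c$. In $L^2(\mathcal D_1)$, define
$$\phi_\theta=e^{\eta(\ell(\theta_1,\cdot)-\ell(\theta,\cdot))}-1,\qquad\Phi_f=\sum_\theta f(\theta)\phi_\theta.$$
By (1), $\mathbb E\phi_\theta\le0$. Let $u_t,\tilde u_t,v_t$ be the masses of $\theta_1$ under $f_t,\tilde f_t,g_t$. Then $\tilde u_{t+1}=u_t/(1+\Phi_{f_t}(z_{t+1}))$.

*Step 1: $v_t$ has a positive limit.* We have $\mathbb E[1/\tilde u_{t+1}]\le\mathbb E[1/u_t]$. Recall and refinement take convex combinations, so induction gives $\mathbb E[1/v_t]\le1/v_0$ for all $t$.

The identity $1/(1+y)=1-y+y^2/(1+y)$ gives
$$d_t\triangleq\mathbb E[\tilde u_{t+1}\mid\mathcal F_t]-u_t\ge u_t\|\Phi_{f_t}\|^2/K\ge0.$$
The updates also imply
$$\alpha(v_t-v_{t-1})=\frac{\tilde u_t-u_t}t=\frac{d_t}t+\frac{\tilde u_{t+1}-\mathbb E[\tilde u_{t+1}\mid\mathcal F_t]}t+\frac{\tilde u_t-\tilde u_{t+1}}t.$$
Summed over $t$, the second term on the right is an $L^2$-bounded martingale, and the third converges by summation by parts. Since $v_t$ is bounded, almost surely $\sum_td_t/t<\infty$ and $v_t$ has a limit $v$. Fatou's lemma gives $v>0$.

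*Step 2: the limit is 1.* Since $u_t\ge\alpha v_{t-1}$, Step 1 gives $\sum_t\|\Phi_{f_t}\|^2/t<\infty$. The terms are bounded and nonnegative, so the conditional Borel–Cantelli lemma also gives
$$\sum_t\mathbb E\big[\|\Phi_{f_{t+1}}\|^2\mid\mathcal F_t\big]/t<\infty.$$
Let $\mathcal V(f)$ be the variance of the $L^2$-valued variable $\Phi_{\tilde f}$, where $\tilde f$ is one exploration update of $f$. This function is continuous. Because $g_t$ is $\mathcal F_t$-measurable, the conditional expectation above is at least $(1-\alpha)^2\mathcal V(f_t)$. Therefore $(f_t)$ has a limit point $f$ with $\Phi_f=0$ and $\mathcal V(f)=0$.

From $\Phi_f=0$ we get $\mathbb E\phi_\theta=0$ on the support of $f$, and $\tilde f(\theta)=f(\theta)(1+\phi_\theta(z))$. Hence $\Phi_{\tilde f}=\sum_\theta f(\theta)\phi_\theta(z)\phi_\theta$ has mean zero, and
$$0=\mathcal V(f)=\sum_{\theta,\theta'}f(\theta)f(\theta')\langle\phi_\theta,\phi_{\theta'}\rangle^2.$$
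So $\phi_\theta=0$ on the support of $f$, and uniqueness of the minimizer forces $f=\delta_{\theta_1}$. Thus $u_t\to1$ along a subsequence. Finally, $1-u_t\ge\alpha(1-v_{t-1})$ gives $v=1$. □

### A.6 Proof of Proposition 3.5

*Proof.* Here $X_t(\theta)=p_\theta(z_t)$. Let $\theta_i'$ be a caricature of task $i$, and let $\mu<1$ bound all the expectations in the definition. Put $c=2/(1-\mu)$, and fix an integer $n_0>4(m+3)c/\underline q$. Take $\alpha$ small, with $3c\alpha\le1$ and $n_0\alpha\le K^{-n_0}/2$. Then choose $N\ge n_0$ with
$$\Big(\frac{1-\alpha}{1-\alpha+c\alpha^2}\Big)^N\le\alpha.$$
We show that, almost surely on the event $\mathcal E=\{g_T(F)\to0\}$, the time average of $\sum_iq_i\lambda_s(\theta_i')$ has limit inferior greater than 1. By Lemma A.6, $\mathcal E$ is then null. Lemma A.1 lets us replace $\lambda_s$ by $\mathbb E[\lambda_s\mid\mathcal F_s]$ and ignore windows that contain a switch.

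*Step 1: the return of a caricature during its own task.* For fixed data, $Z_{s,s+n}$ is the expectation of $\prod_{r=1}^np_{I_r}(z_{s+r})$ over a Markov chain $(I_r)$ on $\Theta$. The chain starts from $I_1\sim f_s$. After step $r$ it is redrawn from $g_{s+r-1}$ with probability $\alpha$, and otherwise it stays put.

Let $\hat f_s,\hat g_s$ be $f_s,g_s$ with their mass on $F$ moved to $\theta_1$. Let $\hat Z_n$ be the same expectation for the chain that starts from $\hat f_s$ and is always redrawn from $\hat g_s$. Replacing $Z_{s,s+n}$ by $\hat Z_n$ changes $\lambda_s$ by $O(f_s(F)+g_s(F)+1/s)$, uniformly in the data. On $\mathcal E$ this error has time average zero, so we omit it.

Let $s\in S_i^N$ and $\gamma=\hat g_s(\theta_i)$, and condition on $\mathcal F_s$. A change of measure and Jensen's inequality give
$$\mathbb E_i\frac{X_{s,s+n}(\theta_i')}{\hat Z_n}=\mathbb E_{\theta_i'}\frac{X_{s,s+n}(\theta_i)}{\hat Z_n}\ge\Big(\mathbb E_{\theta_i'}\frac{\hat Z_n}{X_{s,s+n}(\theta_i)}\Big)^{-1}\ge\frac1{h_n},$$
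where $h_n\triangleq\mathbb E\,\mu^{\#\{r\le n:\,I_r\ne\theta_i\}}$ is an expectation over the modified chain.

Write $h_n=a_n+b_n$, according to whether $I_n=\theta_i$ or not. Then $a_1+b_1\le1$, and
$$a_{n+1}\le(1-\alpha+\alpha\gamma)a_n+\alpha b_n,\qquad b_{n+1}\le\mu(\alpha a_n+b_n).$$
Put $\beta=1-\alpha+\alpha\gamma+c\alpha^2$, and note that $1+c\mu=c-1\le c\beta$. It follows that $a_{n+1}+c\alpha b_{n+1}\le\beta(a_n+c\alpha b_n)$, so
$$a_n\le(a_1+c\alpha b_1)\beta^{n-1}\le\beta^{n-1}.$$
Induction on the second recursion, using $\mu(1+c)\le c\beta$, gives $b_n\le(b_1+c\alpha)\beta^{n-1}$. Hence $h_n\le(1+2c\alpha)\beta^{n-1}$.

Sum the geometric series, using the choice of $N$, $\beta\ge1-\alpha$ and $c\ge2$. With the inequality $1/y\ge2-y$, we obtain
$$q_i\,\mathbb E[\lambda_s(\theta_i')\mid\mathcal F_s]\ge\frac{(1-\alpha)^2}{1+2c\alpha}\cdot\frac{q_i}{\gamma+c\alpha}\ge(1-3c\alpha)\Big(2-\frac{\hat g_s(\theta_i)+c\alpha}{q_i}\Big).$$
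The increments of $\hat g_s$ are $O(1/s)$, so summation by parts gives
$$\sum_{s\le T}\hat g_s(\theta_i)\big(\mathbb 1(s\in S_i^N)-q_i\big)=o(T).$$
Also $\sum_i\hat g_s(\theta_i)=1$. Summed over $i$, these terms therefore contribute at least
$$(1-3c\alpha)(1-mc\alpha)\ge1-(m+3)c\alpha$$
to the limit inferior of the time average.

*Step 2: the return during other tasks.* Let $s\in S_j^N$, and suppose that $f_s(\theta_j)\ge1-K^{-n_0}/2$. For $n\le n_0$, (3) gives $Z_{s,s+n}\le2X_{s,s+n}(\theta_j)$, and we also have $(1-\alpha)^{n-1}\ge1/2$. Likelihood ratios against $\theta_j$ have mean 1 under task $j$. Thus
$$\sum_{i\ne j}q_i\,\mathbb E[\lambda_s(\theta_i')\mid\mathcal F_s]\ge(1-q_j)\frac{\alpha n_0}4\ge\frac{\underline q\,\alpha n_0}2,$$
where the last step uses $m\ge2$. The integer $n_0$ does not depend on $\alpha$. By Proposition 3.1 and Markov's inequality, for small $\alpha$ such times, taken over all $j$, have lower density at least $1/2$.

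Adding the two contributions, the limit inferior of the time average is at least
$$1-(m+3)c\alpha+\underline q\,\alpha n_0/4>1.\qquad\square$$
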